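\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Distributed Cooperative Decision-Making in Multiarmed Bandits:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Landgren, Srivastava, and Leonard for the coop-UCB2 algorithm. The known proof shows that each agent tracks the sample count of a fusion center, and it controls the estimation error by peeling. We need neither step. A maximum principle for running consensus counts the exploratory selections directly, and a single integral controls the error. The resulting bound is stronger: it applies to every doubly stochastic consensus matrix, and the spectral term $\epsilon_n$ disappears from it. The same proof covers the Bayesian algorithm coop-UCL.
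\end{abstract}

\section{Introduction}

When several agents face the same multiarmed bandit (MAB), they can divide the cost of exploration among themselves. If they communicate only with their neighbors in a graph, however, each acts on a delayed and unevenly weighted picture of what the group has observed. A regret analysis has to account for both effects.

For a single agent, Lai and Robbins~\cite{LR} showed that logarithmic regret is unavoidable, and Auer \emph{et al.}~\cite{ACF} attained it with an upper confidence bound (UCB) rule. Landgren, Srivastava, and Leonard~\cite{ECC,CDC} combined this rule with running consensus~\cite{BMM}. Their main result, \cite[Theorem~2]{CDC}, says that under their coop-UCB2 algorithm the whole group selects a suboptimal arm within a constant factor as often as a fusion center must.

Their proof, revised in~\cite{AUT}, has three layers. A modal decomposition shows that each local sample count is within a spectral constant $\epsilon_n$ of the centralized count, and bounds the variance of each local estimate. A peeling argument in the style of Garivier and Moulines~\cite{GM} turns these facts into a deviation bound. The argument of~\cite{ACF} is then run on the centralized count. Mart\'inez-Rubio \emph{et al.}~\cite{MKR} obtained a simpler analysis by changing the algorithm: their agents know a bound on the spectral gap and wait for observations to mix. Later work~\cite{Zhu,MC} also treats other algorithms and relies on mixing rates.

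Here we leave the algorithm unchanged and simplify the proof in two ways.

First, we do not track the centralized count. We show that the group selects an arm at most $M(h+1)$ times while the selecting agent's own count is at most $h$, where $M$ is the number of agents. This holds however slowly the network mixes, and the proof is a short induction. We have not found this observation in earlier work.

Second, we replace peeling with one integration over the parameter of an exponential moment bound. This is the method of mixtures~\cite{RS,PKL}. The idea of using a nearly scale-invariant weight and keeping only a window around the best parameter is also known; see~\cite{Bal,KvE}. The exponential moment bound and the final comparison of two indices are standard, and we use them as in~\cite{ACF,AUT}.

Section~\ref{sec:problem} fixes notation, and Section~\ref{sec:est} proves the two lemmas just described. Section~\ref{sec:freq} derives the regret bound, and Section~\ref{sec:bayes} its Bayesian counterpart. Section~\ref{sec:num} evaluates the graph constants in an example, and Section~\ref{sec:final} concludes.

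\section{Cooperative Multiarmed Bandit Problem}\label{sec:problem}

There are $M$ agents and $N\ge2$ arms. If agent $k$ selects arm $i$ at time $t$, it receives the reward $r_i^k(t)$. The rewards are independent, have means $m_i$, and satisfy
\begin{equation}\label{eq:subg}
\E\, e^{\theta(r_i^k(t)-m_i)}\le e^{\theta^2\sigma_s^2/2}\qquad\text{for all }\theta\in\mathbb R .
\end{equation}
This includes the Gaussian rewards of~\cite{CDC}. Let $\xi_i^k(t)\in\{0,1\}$ indicate that agent $k$ selects arm $i$ at time $t$. It is determined by the rewards before time $t$ and by any independent randomness used to break ties. During the first $N$ rounds, every agent selects every arm once, in any order.

Let $i^*$ be an optimal arm, $\Delta_i=m_{i^*}-m_i$, and $n_i^k(T)=\sum_{t\le T}\xi_i^k(t)$. The expected group regret is $\sum_i\Delta_i\sum_k\E[n_i^k(T)]$, so we bound the inner sum for an arm with $\Delta_i>0$. For Gaussian rewards, the benchmark is the lower bound for consistent policies~\cite{LR,AVW}:
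\begin{equation}\label{eq:lower}
\sum_{k=1}^M\E[n_i^k(T)]\ge\Big(\frac{2\sigma_s^2}{\Delta_i^2}+o(1)\Big)\ln T .
\end{equation}

\section{Cooperative Estimation of Mean Rewards}\label{sec:est}

\subsection{The Estimation Algorithm}

Let $P$ be an $M\times M$ nonnegative matrix whose rows and columns sum to one. In~\cite{CDC}, $P=I-\kappa L/d_{\max}$, where $L$ is the Laplacian of a connected undirected graph, $d_{\max}$ is its maximum degree, and $\kappa\in(0,1]$. Starting from zero, the agents update their counts and reward totals by
\begin{equation}\label{eq:consensus}
\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad
\hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r_i(t)\circ\boldsymbol\xi_i(t)\big).
\end{equation}
Bold symbols are vectors indexed by the agents, and $\circ$ is the entrywise product. Agent $k$ estimates $m_i$ by $\hat\mu_i^k(t)=\hat s_i^k(t)/\hat n_i^k(t)$.

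Write $P^s_{kd}$ for the $(k,d)$ entry of $P^s$, and $x^+=\max\{x,0\}$. The network enters our analysis only through
\begin{equation}\label{eq:rho}
\rho_k=\sum_{s=1}^\infty\sum_{d=1}^M P^s_{kd}\,\big(MP^s_{kd}-1\big)^+ ,
\end{equation}
which measures how far the weights used by agent $k$ exceed the uniform weight $1/M$.

\subsection{Analysis of the Estimation Algorithm}

The first lemma is deterministic and holds for any sequence of selections.

\begin{lemma}[\bit{Selections at Low Counts}]\label{lem:count}
For every arm $i$ and every $h\ge0$, at most $M(h+1)$ pairs $(k,t)$ satisfy both $\xi_i^k(t)=1$ and $\hat n_i^k(t-1)\le h$.
\end{lemma}

\begin{proof}
Let $y^k(t)$ be the indicator of such a pair, and run consensus on these selections alone:
\[
\mathbf x(0)=\mathbf 0,\qquad \mathbf x(t)=P\big(\mathbf x(t-1)+\mathbf y(t)\big).
\]
Since $P\ge0$ and $\mathbf y\le\boldsymbol\xi_i$, we have $\mathbf x\le\hat{\mathbf n}_i$ entrywise.

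Suppose no entry of $\mathbf x(t-1)$ exceeds $h+1$. Adding $\mathbf y(t)$ preserves this, because $y^k(t)=1$ forces $x^k(t-1)\le\hat n_i^k(t-1)\le h$. Averaging by $P$ preserves it too. By induction, $x^k(t)\le h+1$ for all $k$ and $t$. The columns of $P$ sum to one, so for every $T$,
\[
\sum_{t\le T}\sum_k y^k(t)=\sum_k x^k(T)\le M(h+1).\qedhere
\]
\end{proof}

From now on, $\eta\in(0,4)$ and $G=1-\eta^2/16$.

\begin{lemma}[\bit{Deviation of the Estimates}]\label{lem:dev}
Fix an arm $i$, an agent $k$, a time $t\ge N$, and real numbers $c\ge\rho_k$ and $\delta>0$. With either choice of sign, let
\[
Z=\pm\big(\hat s_i^k(t)-m_i\hat n_i^k(t)\big),\qquad U=\frac{\sigma_s^2}{M}\big(\hat n_i^k(t)+c\big).
\]
Then
\[
\Prob\big(Z\ge\delta\sqrt U\big)\le\Big(1+\frac{\ln(1+t)}{\eta}\Big)e^{-G\delta^2/2}.
\]
\end{lemma}

\begin{proof}
Abbreviate $\hat n=\hat n_i^k(t)$, $w=P^{t-\tau+1}_{kd}$, $\xi=\xi_i^d(\tau)$, and $r=r_i^d(\tau)$. All sums run over $1\le\tau\le t$ and $1\le d\le M$. By~\eqref{eq:consensus}, $\hat n=\sum w\xi\le t$ and $Z=\pm\sum w\xi(r-m_i)$.

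Since $Mw^2=w+w(Mw-1)$, definition~\eqref{eq:rho} gives $\sigma_s^2\sum w^2\xi\le U$. The weights $w$ are deterministic, and the selections in each round are made before its rewards are drawn. Applying~\eqref{eq:subg} conditionally for $\tau=t,\dots,1$, we obtain
\begin{equation}\label{eq:mgf}
\E\, e^{\theta Z-\theta^2U/2}\le\E\, e^{\theta Z-\theta^2\sigma_s^2\sum w^2\xi/2}\le1\qquad\text{for all }\theta .
\end{equation}

Next, $\hat n+c\ge1$. If all agents initialize in the same order, this is clear, because that round alone contributes $1$ to $\hat n$. In general, $\sum\xi\ge M$ and $\sum(w-\frac1M)=0$, so
\[
1-\hat n\le\sum\big(\tfrac1M-w\big)\xi\le\sum\big(\tfrac1M-w\big)^+=\sum\big(w-\tfrac1M\big)^+\le\sum w(Mw-1)^+\le c .
\]
Hence $U_0\le U\le(1+t)U_0$ for the constant $U_0=\sigma_s^2\max\{1,c\}/M$.

Now suppose $Z\ge\delta\sqrt U$. For every $\theta=y\delta/\sqrt U$ with $|y-1|\le\eta/4$,
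\[
\theta Z-\frac{\theta^2U}{2}\ge\frac{\delta^2}{2}\big(1-(y-1)^2\big)\ge\frac{G\delta^2}{2}.
\]
Under the measure $d\theta/\theta$, these values of $\theta$ form an interval of mass $\ell=\ln\frac{4+\eta}{4-\eta}\ge\frac\eta2$, whatever the value of $U$. They all lie in the deterministic interval
\[
J=\bigg[\frac{(1-\eta/4)\,\delta}{\sqrt{(1+t)U_0}},\ \frac{(1+\eta/4)\,\delta}{\sqrt{U_0}}\bigg].
\]
Integrating~\eqref{eq:mgf} over $J$ gives
\[
\ell\,e^{G\delta^2/2}\,\Prob\big(Z\ge\delta\sqrt U\big)\le\E\int_J e^{\theta Z-\theta^2U/2}\,\frac{d\theta}{\theta}\le\int_J\frac{d\theta}{\theta}=\ell+\frac{\ln(1+t)}2 ,
\]
and the lemma follows from $2\ell\ge\eta$.
\end{proof}

\section{Frequentist Cooperative Decision-Making}\label{sec:freq}

\subsection{Regret of the coop-UCB2 Algorithm}

Fix $\gamma>1$ and a nondecreasing function $f:[1,\infty)\to[0,\infty)$. In~\cite{CDC}, $f$ is also sublogarithmic, for example $f(t)=\sqrt{\ln t}$. Under coop-UCB2, agent $k$ selects at time $t+1>N$ an arm that maximizes $Q_i^k(t)=\hat\mu_i^k(t)+C_i^k(t)$, where
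\begin{equation}\label{eq:bonus}
C_i^k(t)=\frac{\sigma_s}{\hat n_i^k(t)}\sqrt{\frac{\hat n_i^k(t)+f(t)}{MG}}\;\sqrt{2\gamma\ln t}.
\end{equation}
We set $Q_i^k(t)=+\infty$ if $\hat n_i^k(t)=0$, and we write $f^{-1}(c)=\inf\{t\ge1:f(t)\ge c\}$.

\begin{theorem}[\bit{Group Regret under coop-UCB2}]\label{thm:main}
For every doubly stochastic $P$, every suboptimal arm $i$, and every $T\ge2$,
\begin{equation}\label{eq:main}
\sum_{k=1}^M\E[n_i^k(T)]\le H+\sum_{k=1}^M\big(f^{-1}(\rho_k)-1\big)+\frac{2M\gamma}{\gamma-1}+\frac{2M}{\eta}\Big(\frac1{(\gamma-1)^2}+1\Big),
\end{equation}
where
\begin{equation}\label{eq:H}
H=\frac{4\sigma_s^2\,\gamma\ln T}{\Delta_i^2G}\Bigg(1+\sqrt{1+\frac{\Delta_i^2MG\,f(T)}{2\sigma_s^2\,\gamma\ln T}}\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
The number $h=H/M$ solves $MG\Delta_i^2h^2=8\sigma_s^2\,(h+f(T))\,\gamma\ln T$. That is, \eqref{eq:bonus} equals $\Delta_i/2$ at count $h$ and time $T$. Since \eqref{eq:bonus} decreases with the count and increases with the time, $2C_i^k(t)<\Delta_i$ whenever $\hat n_i^k(t)>h$ and $t\le T$.

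Consider the pairs $(k,t)$ such that agent $k$ selects arm $i$ at time $t+1\le T$. Among them:
\begin{itemize}
\item at most $M$ have $t<N$;
\item at most $H+M$ have $\hat n_i^k(t)\le h$, by Lemma~\ref{lem:count};
\item at most $\sum_k(f^{-1}(\rho_k)-1)$ have $t\ge N$ and $f(t)<\rho_k$, since then $2\le t\le f^{-1}(\rho_k)$.
\end{itemize}
For every remaining pair,
\[
\hat\mu_i^k(t)-m_i\ge C_i^k(t)\qquad\text{or}\qquad m_{i^*}-\hat\mu_{i^*}^k(t)\ge C_{i^*}^k(t),
\]
because otherwise $Q_i^k(t)<m_i+2C_i^k(t)<m_{i^*}<Q_{i^*}^k(t)$. Apply Lemma~\ref{lem:dev} with $c=f(t)\ge\rho_k$ and $\delta^2=2\gamma\ln t/G$. Each of the two events has probability at most
\[
g(t)=\Big(1+\frac{\ln(1+t)}\eta\Big)t^{-\gamma}.
\]
The function $g$ is decreasing, because $\ln(1+t)/t$ is. Using $\ln(1+t)\le\ln t+1/t$, we bound the expected number of remaining pairs by
\[
2M\sum_{t\ge2}g(t)\le2M\int_1^\infty g(t)\,dt\le\frac{2M}{\gamma-1}+\frac{2M}{\eta}\Big(\frac1{(\gamma-1)^2}+\frac1\gamma\Big).
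\]
Adding the four contributions proves~\eqref{eq:main}.
\end{proof}

\subsection{The Bound in Spectral Form}

The bound in~\cite{CDC} is stated in terms of the spectrum of $P$, and we need eigenvectors only to translate into that notation. Let $P=I-\kappa L/d_{\max}$ have eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M$ and orthonormal eigenvectors $\mathbf u_p=(u_p^d)_d$, with $\mathbf u_1=\mathbf 1/\sqrt M$. We assume $\lambda_M>-1$, since otherwise the bound below is infinite.

Let $\nu_{pj}^+$ be the sum of the positive terms of $\sum_du_p^du_j^d$, and $\nu_{pj}^-$ the sum of its negative terms. Let $a_{pj}(k)$ be the maximum, over $\nu\in[\nu_{pj}^-,\nu_{pj}^+]$, of $\nu u_p^ku_j^k$ if $\lambda_p\lambda_j\ge0$, and of $|\nu u_p^ku_j^k|$ otherwise. The constants of~\cite{CDC} (see Remark~\ref{rem:index}) are
\begin{equation}\label{eq:eps}
\epsilon_n=\sqrt M\sum_{p=2}^M\frac{|\lambda_p|}{1-|\lambda_p|},\qquad
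\epsilon_c^k=M\sum_{p=1}^M\sum_{j=2}^M\frac{|\lambda_p\lambda_j|}{1-|\lambda_p\lambda_j|}\,a_{pj}(k),\qquad
t_k^\dagger=f^{-1}(\epsilon_c^k).
\end{equation}

\begin{corollary}[\bit{Theorem 2 of Landgren, Srivastava, and Leonard}]\label{cor:LSL}
Under coop-UCB2, with $H$ as in~\eqref{eq:H},
\begin{multline*}
\sum_{k=1}^M\E[n_i^k(T)]\le2\sum_{k=1}^M(t_k^\dagger-1)+\max\big\{M,\lceil M\epsilon_n+H\rceil\big\}\\
+\frac{2M}{\ln(1+\eta)}\bigg(\frac1{(\gamma-1)^2}+\frac{\gamma\ln\big((1+\epsilon_n)(1+\eta)\big)}{\gamma-1}+1\bigg).
\end{multline*}
\end{corollary}

\begin{proof}
Since $\epsilon_n\ge0$ and $\ln(1+\eta)\le\eta$, this follows from~\eqref{eq:main} term by term once we know that $\rho_k\le\epsilon_c^k$. For this we expand as in~\cite{ECC}. Fix $s$, let $D=\{d:P^s_{kd}>1/M\}$, and substitute $P^s_{kd}=\sum_p\lambda_p^su_p^ku_p^d$. The $s$-th term of~\eqref{eq:rho} becomes
\[
M\sum_{p\ge1,\,j\ge2}(\lambda_p\lambda_j)^s\,u_p^ku_j^k\sum_{d\in D}u_p^du_j^d\ \le\ M\sum_{p\ge1,\,j\ge2}|\lambda_p\lambda_j|^s\,a_{pj}(k),
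\]
because the sum over $D$ lies in $[\nu_{pj}^-,\nu_{pj}^+]$. Summing over $s\ge1$ gives $\rho_k\le\epsilon_c^k$.
\end{proof}

The same comparison yields the sub-Gaussian version, \cite[Theorem~2]{AUT}.

\begin{remark}[\bit{A Misprinted Index}]\label{rem:index}
In~\cite{CDC}, the indicator that selects the positive or negative terms in $\nu_{pj}^\pm$ is printed with the index $k$ in place of the summation index $d$. Corollary~\ref{cor:LSL} is stated for the index $d$. Example~\ref{ex} shows that this is the intended definition: it reproduces the values reported in~\cite{CDC}, and with the printed index the variance bound on which that paper's proof rests would be false. Theorem~\ref{thm:main} does not involve this definition.
\end{remark}

\section{Bayesian Cooperative Decision-Making}\label{sec:bayes}

With uninformative priors and the same initialization, the coop-UCL algorithm of~\cite{CDC} is obtained by replacing the factor $\sqrt{2\gamma\ln t}$ in~\eqref{eq:bonus} with
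\[
z_t=\Phi^{-1}\Big(1-\frac1{Kt^a}\Big),\qquad K=\sqrt{2\pi e},\quad a=\frac{4\gamma}3,
\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}[\bit{Group Regret under coop-UCL}]\label{thm:ucl}
For coop-UCL with uninformative priors, Theorem~\ref{thm:main} and Corollary~\ref{cor:LSL} hold with both occurrences of $\gamma\ln T$ in~\eqref{eq:H} replaced by $\ln(KT^a)$.
\end{theorem}

\begin{proof}
For $z\ge0$, the Chernoff bound and the inequality $(z+u)^2\le\frac43z^2+4u^2$ give
\[
e^{-z^2/2}\ge1-\Phi(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(z+u)^2/2}\,du\ge\frac14e^{-2z^2/3}.
\]
As $K>4$, it follows that $2\gamma\ln t\le z_t^2\le2\ln(Kt^a)$. By the lower bound, the two deviation events in the proof of Theorem~\ref{thm:main} still have probability at most $g(t)$. By the upper bound, $2C_i^k(t)<\Delta_i$ whenever $t\le T$ and $\hat n_i^k(t)>H/M$, with the new $H$. The proof uses nothing else about $C_i^k(t)$.
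\end{proof}

\begin{remark}[\bit{The Leading Term for coop-UCL}]
Theorem~\ref{thm:ucl} gives \cite[Theorem~3]{CDC}, except that the leading term is printed there with an additional factor $1/M$. That factor cannot be correct, since it would contradict~\eqref{eq:lower} for $M>4a/G$.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

\begin{example}[\bit{Constants on a Fixed Graph}]\label{ex}
Let nodes $1,2,3$ form a triangle, join node $4$ to node $3$, and take $P=I-L/4$. The eigenvalues of $P$ are $1,\frac34,\frac14,0$, with eigenvectors proportional to $(1,1,1,1)$, $(1,1,0,-2)$, $(1,-1,0,0)$, and $(1,1,-3,1)$. Formula~\eqref{eq:eps} gives $\epsilon_c^k\approx2.31,\ 2.31,\ 0,\ 5.43$, which are the values in \cite[Example~1]{CDC}. The misprinted index would give $0.99,\ 0.99,\ 0$, and $\frac{24}7\approx3.43$.

In row $4$ of $P^s$, only the entry $P^s_{44}=\frac14+\frac23(\frac34)^s$ exceeds $\frac14$, and so $\rho_4=\frac{30}7\approx4.29$. If agent $4$ alone keeps selecting an arm, then, in the notation of Lemma~\ref{lem:dev} with $k=4$, the difference $M\sum w^2\xi-\hat n$ tends to $\rho_4$. The variance bound $M\sum w^2\xi\le\hat n+\epsilon_c^4$ of \cite[Proposition~1(ii)]{CDC} therefore fails if $\epsilon_c^4$ is replaced by any number below $\rho_4$, and in particular by $\frac{24}7$.
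\end{example}

\section{Final Remarks}\label{sec:final}

The proof separates the two effects of the network. Delay in learning how often an arm has been sampled costs at most $M$ selections, by Lemma~\ref{lem:count}. Uneven weighting of the samples inflates the variance, and is charged only until $f(t)$ reaches $\rho_k$. Lemma~\ref{lem:count} uses nothing about the rewards or the selection rule, so it may also shorten the analysis of other policies built on running consensus.

\end{document}
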